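# Context-Based Dynamic Pricing with Non-Crossing Demand Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who faces a separable expected demand $f(p)+g(x)$ can learn to price much faster than one who faces a general nonparametric demand. This paper asks which property of separability is responsible. We keep only one of its consequences: of any two contexts, one has the higher demand at every price. The ranking of the contexts is unknown, and no formula links their demand curves. For demand that is $k_g$-Hölder in a $d$-dimensional context, with $k_g\le1$, we determine the minimax regret over $T$ periods up to logarithmic factors. It is $T^{3/5}\vee T^{d/(d+2k_g)}$ when demand is linear in price, and $T^{(2k_f+1)/(3k_f+1)}\vee T^{(d+k_g)/(d+2k_g)}$ when demand is $k_f$th-order smooth in price. These are the optimal rates of the separable model whenever $d\ge3$ in the first case, and whenever $d\ge2$ and $k_f\ge1$ in the second. If two curves may cross even once, the gain disappears. Both of our algorithms pool contexts according to the revenue they can earn.

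*Key words:* non-crossing demand, separable model, dynamic pricing, contextual information, minimax regret

## 1. Introduction

A retailer that prices with contextual information must decide what sales in one context say about demand in another. Bu, Simchi-Levi and Wang (henceforth BSW) propose the separable model $f(p)+g(x)$, where $p$ is the price and $x$ is the context. They support it with data from an electronics retailer, and they prove that it lowers the exponent of the regret.

Additivity is a fragile property, however. It forces a price cut to sell the same number of extra units on a quiet day and on a holiday. It is lost when demand is truncated at zero or passed through a nonlinear link. The algorithms of BSW rely on it, and their Section 6.4 shows learning coming to a halt when it fails.

One consequence of separability survives all these changes: *the demand curves of different contexts do not cross*. The same is true of

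$$f(p)g(x),\qquad \Psi(f(p)+g(x)),\qquad f(p)+h(p)g(x),\qquad S(p-g(x)),\qquad S(p/g(x)),$$

where $\Psi$ and $S$ are monotone and the multiplicative factors are positive. For unit-demand customers, it says that the valuation distributions are ranked by first-order stochastic dominance. We show that, outside the lowest dimensions, this ordinal property accounts for the entire gain from separability.

### 1.1. Model and Research Questions

In period $t\in[T]$ the seller sees a context $x_t\in[0,1]^d$, charges $p_t\in\mathcal P=[\underline p,\overline p]\subset(0,1]$, and observes

$$D_t=q(p_t,x_t)+\varepsilon_t .$$

Given the past, the law of $\varepsilon_t$ depends only on $(p_t,x_t)$, has mean zero, and is $\sigma^2$-sub-Gaussian. This covers binary purchases. With $V(x)=\sup_{p\in\mathcal P}p\,q(p,x)$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big[V(x_t)-p_t\,q(p_t,x_t)\big].$$

Our upper bounds hold for every context sequence fixed in advance, and hence for i.i.d. contexts. Our lower bounds use i.i.d. contexts and $N(0,\sigma^2)$ noise with $\sigma>0$.

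**Assumption 1.** For some $k_g\in(0,1]$ and $L>0$, $|q(p,x)-q(p,x')|\le L\|x-x'\|^{k_g}$ for all $p\in\mathcal P$ and all $x,x'$.

**Assumption 2 (non-crossing).** For all $x,x'$, either $q(\cdot,x)\le q(\cdot,x')$ on $\mathcal P$ or $q(\cdot,x)\ge q(\cdot,x')$ on $\mathcal P$.

The seller does not know which inequality holds. Curves may touch, and the optimal price need not be monotone in the ranking. We ask: *what is the optimal regret when non-crossing replaces separability?*

### 1.2. Main Results and Contributions

Table 1 summarizes the answers.

**Table 1. Regret rates, up to logarithmic factors**

| Pricing effect | Separable (BSW) | Non-crossing (Theorems 1–4, tight) | One crossing (Theorem 5, lower bound) |
|---|---|---|---|
| Linear | $\sqrt T\vee T^{\frac d{d+2k_g}}$ | $T^{\frac35}\vee T^{\frac d{d+2k_g}}$ | $T^{\frac{d+2k_g}{d+4k_g}}$ |
| $k_f$th-order smooth | between $T^{\frac{d+k_g}{d+2k_g}}$ and $T^{\frac34}\vee T^{\frac{d+k_g}{d+2k_g}}$ (for $k_f\ge1$) | $T^{\frac{2k_f+1}{3k_f+1}}\vee T^{\frac{d+k_g}{d+2k_g}}$ | $T^{1-\frac1{2+1/k_f+d/k_g}}$ |

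**Linear pricing effect.** Here the price sensitivity may vary with the context. This has no cost in the regret exponent if and only if $d\ge3k_g$.

**Non-parametric effects.** For $k_f=1$, the upper bound that BSW prove for separable demand turns out to be the exact minimax rate of the much larger non-crossing class. For $k_f>1$, our first term is smaller than theirs. For $k_f\ge1$ and $d\ge2k_g$, the two classes have the same minimax rate.

**Technical contributions.** Non-crossing curves form a one-parameter family, so one might estimate the parameter in each context bin by forced exploration. At accuracy $\epsilon$ this costs $\epsilon^{-2}$ per bin, which for Lipschitz demand is no better than ignoring the structure. We can afford only $\epsilon^{-1}$ per bin in the non-parametric model, and only a polylogarithmic amount in the linear model.

We therefore use the optimal revenue $V(x)$ as the parameter, because it can be learned while it is being earned. In the linear model, $V(x)$ determines the slope. In the non-parametric model, every revenue target has one price that reaches it in all contexts where it can be reached. An urn spreads this price among the bins, and the ranking is never estimated.

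### 1.3. Literature Review

**Dynamic pricing with demand learning.** The closest work is BSW. Without structure, the optimal regret for Lipschitz problems is of order $T^{(d+2)/(d+3)}$ (Slivkins 2011), or $T^{(d+2)/(d+4)}$ under local concavity (Chen and Gallego 2021).

The valuation model $S(p-g(x))$ is a special case of Assumption 2. Gong et al. (2026) give its minimax rate for linear $g$. For Hölder $g$ and Lipschitz $S$, Tullii et al. (2024) obtain $\widetilde O(T^{(d+2k_g)/(d+3k_g)})$. Theorem 3 improves this exponent whenever $d>k_g$, although their result also allows adaptively chosen contexts.

Under strong unimodality, Fan et al. (2026) localize the price and then pool periods by a scalar index. Algorithm 1 has the same outline. Their index comes from separate exploration, which adds a term $T^{(d+2k_g)/(d+4k_g)}$ for Hölder $g$. Ours comes from realized revenue. We also borrow random price shocks from Nambiar et al. (2019) and optimistic polynomial fitting on price segments from Wang et al. (2021).

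**Bandits with contextual information.** In context-lumpable bandits (Lee et al. 2023; see also Lu and Zhang 2026), contexts fall into a few unknown groups with identical rewards, and the cost per context grows with the number of groups. Here there can be $1/\epsilon$ or more distinct curves at accuracy $\epsilon$, and this number must not enter the cost per context. Matrices whose rows are ordered by an unknown permutation are studied as an estimation problem by Flammarion et al. (2019).

Trying what has worked for others is the idea behind the recommendation algorithms of Awerbuch et al. (2005). Our reinforcement rule is the randomized Pólya urn of Durham et al. (1998). What we add is the indexing of urns by revenue targets at many scales, and the regret analysis.

### 1.4. Structure and Notations

Sections 2 and 3 treat the two models, Section 4 examines Assumption 2, and Section 5 concludes. Longer proofs are in the appendices. We write $a\vee b=\max\{a,b\}$, and $\Pi_I$ for projection onto an interval $I$. Constants $c,C>0$ may depend on the parameters of the model class but not on $T$, which we take to be large. A *bin* is one of the $n=M^d$ equal cubes that partition $[0,1]^d$, and $z_i$ is the center of bin $i$.

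## 2. Non-Crossing Model with Linear Pricing Effect

In this section $q(p,x)=\alpha(x)-\beta(x)p$.

**Assumption 3.** For known $0<\underline\beta<\overline\beta$, we have $\beta(x)\in[\underline\beta,\overline\beta]$ and $p^*(x):=\alpha(x)/(2\beta(x))\in\mathcal P$ for all $x$. Moreover, for some $\eta>0$, the lines satisfy Assumption 2 on $[\underline p-\eta,\overline p+\eta]$.

The linear model of BSW is the case of constant $\beta$, where every $\eta$ works. In general,

$$V(x)=\beta(x)p^*(x)^2,\qquad V(x)-p\,q(p,x)=\beta(x)(p-p^*(x))^2. \tag{1}$$

In particular, $V(x)\in\mathcal V:=[\underline\beta\,\underline p^2,\overline\beta\,\overline p^2]$.

### 2.1. Algorithm and Regret Upper Bound

**Pooling by revenue.** Contexts with similar optimal revenue have similar slopes, however far apart they lie.

**Lemma 1.** Under Assumption 3, $|\beta(x)-\beta(x')|\le|V(x)-V(x')|/(\underline p\,\eta)$.

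*Proof.* Label the two contexts so that the affine function $e=q(\cdot,x')-q(\cdot,x)$ is nonnegative on the enlarged interval. It is nonnegative at $p^*(x)\pm\eta$, so $e(p^*(x))\ge\eta|\beta(x)-\beta(x')|$. Charging $p^*(x)$ in context $x'$ gives $V(x')-V(x)\ge\underline p\,e(p^*(x))$. ∎

**Controlling the feedback.** Realized revenue underestimates $V$ by exactly the regret. This bias returns to the regret squared, so it is harmless once each period's loss is small. A short pilot in each bin ensures that it is.

> **Algorithm 1 (Revenue pooling).** Set $M=\lceil T^{1/(d+2k_g)}\rceil$, $h=T^{-1/5}$, $\rho=1/\log T$ and $m_0=\lceil\log^4T\rceil$. Empty averages are zero.
>
> *Pilot.* In the first $2m_0$ visits to bin $i$, charge $\underline p$ and $\overline p$ for $m_0$ periods each. Let $\tilde\alpha-\tilde\beta p$ be the line through the two mean demands. Set $\tilde p_i=\tilde\alpha/(2\Pi_{[\underline\beta,\overline\beta]}\tilde\beta)$.
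>
> *Main steps.* In every later period $t$ with $x_t$ in bin $i$:
> 1. Average $p_sD_s$ over the earlier main periods of bin $i$. Project onto $\mathcal V$ to get $\hat v_t$, and set $j_t=\lfloor\hat v_t/h\rfloor$.
> 2. Average $-\xi_sD_s/h$ over the earlier main periods, in all bins, with $j_s=j_t$. Project onto $[\underline\beta,\overline\beta]$ to get $\hat\beta_t$.
> 3. Set $p_t^0=\Pi_{[\tilde p_i-\rho,\tilde p_i+\rho]}\sqrt{\hat v_t/\hat\beta_t}$.
> 4. Draw a fair sign $\xi_t$ and charge $p_t=\Pi_{[\underline p+h,\overline p-h]}(p_t^0)+h\xi_t$.

**Theorem 1.** Under Assumptions 1 and 3, Algorithm 1 has regret $\widetilde O\big(T^{3/5}\vee T^{d/(d+2k_g)}\big)$.

### 2.2. Regret Lower Bound

**Theorem 2.** Every policy has regret at least $c\,\big(T^{3/5}\vee T^{d/(d+2k_g)}\big)$ on some instance that satisfies Assumptions 1 and 3.

The second term is already present in the separable model. For the first, we stack $T^{1/5}$ lines with just enough room for each to rotate about its own optimal price. Each rotation must then be learned separately.

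## 3. Non-Crossing Model with Non-Parametric Effects

Let $\mathfrak b$ be the largest integer strictly below $k_f>0$.

**Assumption 4.** We have $0\le q\le1$. For every $x$, the $\mathfrak b$th derivative of $q(\cdot,x)$ exists and is $(k_f-\mathfrak b)$-Hölder with constant $\delta>0$.

The revenue function may have any number of local maxima.

### 3.1. Algorithm and Regret Upper Bound

Fix an accuracy $\epsilon=2^{-J}\in[1/T,1/2]$. Let $\Lambda=\lceil C_0\log T\rceil$, with $C_0$ from Lemma 3 below, and put

$$\zeta=\epsilon/\Lambda,\qquad M=\lceil\sqrt d\,(L/\zeta)^{1/k_g}\rceil,\qquad K=\lceil(\delta/\zeta)^{1/k_f}\rceil .$$

Cut $\mathcal P$ into $K$ equal segments $I_1,\dots,I_K$. Demand at a given price varies by at most $\zeta$ within a bin. On each segment, each curve is within $\zeta$ of a polynomial of degree $\mathfrak b$. Write

$$r_i(p)=p\,q(p,z_i),\qquad \mu_i(a)=\sup_{p\in I_a}r_i(p),\qquad V_i=\max_a\mu_i(a).$$

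**One segment for each revenue target.** The next lemma is our only use of Assumption 2.

**Lemma 2.** For every $v$ there is a segment $a_v$ such that $\mu_i(a_v)\ge v$ for all bins $i$ with $V_i\ge v$.

*Proof.* If there are such bins, take the one with the lowest curve $q(\cdot,z_i)$, and let $a_v$ be its best segment. Each of the other bins earns at least as much at every price. ∎

**Testing a segment against a target.** A *test* of segment $a$ in bin $i$, with target $v$ and tolerance $w\in[\epsilon,1/2]$, lasts at most $m=(\Lambda/w)^2$ periods. It sets prices in $I_a$ by a fresh run of the standard optimistic rule described in Appendix B.1. It *fails* as soon as its cumulative shortfall $\sum_u(v-p_uD_u)$ exceeds $mw/2$. It *passes* if it completes $m$ periods without failing. Poor segments fail quickly, so the shortfall of a test is $\widetilde O(1/w)$ even though it may last $\widetilde O(1/w^2)$ periods.

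**Imitating success.** Each bin keeps a *floor*, a revenue that it has shown it can earn, and aims slightly higher. It draws the segment to test from an urn shared by all bins with the same target. A pass adds a ball. Once $a_v$ has been found, its balls multiply, and other bins need not search all $K$ segments.

> **Algorithm 2 (Revenue urns).** Let $w_j=2^{-j}$ for $j\in[J]$.
>
> *Initialization.* Each bin $i$ has a floor $\ell_i=0$ and a price list $S_i=(\underline p)$. For each $j$ and each multiple $v$ of $w_j$, urn $(j,v)$ holds one ball for each segment.
>
> *Schedule.* The $s$th visit to a bin belongs to the scale $j\in[J]$ with $j\equiv s\pmod J$. The visits of a bin at scale $j$ are cut into consecutive *blocks* of $\Lambda^2/(\epsilon w_j)$ visits.
>
> *Main steps.* In a period that belongs to a block of bin $i$ at scale $j$:
> 1. *Opening.* If this is the block's first period, fix its target $v=w_j(\lfloor\ell_i/w_j\rfloor+2)$. Draw a segment $a$ from urn $(j,v)$, with replacement. Start a test of $a$ with target $v$ and tolerance $w_j$.
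> 2. *Pricing.* If the block's test has neither passed nor failed, and $\ell_i<v$, charge the test's next price. Otherwise charge a uniformly random entry of $S_i$.
> 3. *Closing.* If this is the block's last period and its test has passed, add a ball labeled $a$ to urn $(j,v)$. If in addition $\ell_i<v-w_j$, set $\ell_i=v-w_j$ and replace $S_i$ by the list of the test's prices.

A block is long enough for a full test because $w_j\ge\epsilon$. The analysis rests on two lemmas.

**Lemma 3.** There is $C_0=C_0(k_f,\sigma)$ such that, with probability $1-O(T^{-2})$, every test has the following properties.

- (a) If $\mu_i(a)\ge v$, it does not fail.
- (b) If it passes, the average of $r_i$ over its prices is at least $v-w$.
- (c) If $v\le2$, the sum of $v-r_i(p_u)$ over the periods it uses is at most $\Lambda^2/w$.

Call a block *feasible* if its target satisfies $v\le V_i$. Let $n_{j,v}$ be the number of bins that ever draw from urn $(j,v)$.

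**Lemma 4.** There is $\lambda=O(\log^2T)$ such that, with probability $1-O(T^{-2})$, every urn $(j,v)$ is used by at most $\lambda(K+n_{j,v})$ feasible blocks.

Separate searches would need about $Kn_{j,v}$ blocks. Replacing this product by a sum gives the main result.

**Theorem 3.** Under Assumptions 1, 2 and 4, Algorithm 2 has regret

$$\widetilde O\big(\epsilon T+n/\epsilon+K/\epsilon^2\big). \tag{2}$$

For $\epsilon\asymp T^{-k_f/(3k_f+1)}\vee T^{-k_g/(d+2k_g)}$, this is $\widetilde O\Big(T^{\frac{2k_f+1}{3k_f+1}}\vee T^{\frac{d+k_g}{d+2k_g}}\Big)$.

### 3.2. Regret Lower Bound

**Theorem 4.** Every policy has regret at least $c\,\Big(T^{\frac{2k_f+1}{3k_f+1}}\vee T^{\frac{d+k_g}{d+2k_g}}\Big)$ on some instance that satisfies Assumptions 1, 2 and 4. For $k_f\ge1$, its demand can be taken to be decreasing in price.

The first term shows that the cost $K/\epsilon^2$ in (2) is necessary. About $1/\epsilon$ curves can be stacked without crossing, each with a bump of height $\epsilon$ hidden in one of $K$ segments.

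## 4. Discussions

The first relaxation of Assumption 2 that comes to mind is to let each pair of curves cross once. This removes the gain.

**Theorem 5.** Replace non-crossing by the requirement that $q(\cdot,x)-q(\cdot,x')$ change sign at most once, for all $x,x'$. Then the minimax regret is at least $c\,T^{(d+2k_g)/(d+4k_g)}$ in the model of Section 2, and at least $c\,T^{1-1/(2+1/k_f+d/k_g)}$ in the model of Section 3.

For $k_f=k_g=1$, these are the unstructured rates of Chen and Gallego (2021) and Slivkins (2011). Two other relaxations leave the rate unchanged.

**Corollary 1.**

(i) Theorem 3 holds if the contexts can be split into a fixed number $H$ of classes, each of which satisfies Assumption 2. The algorithm needs to know neither $H$ nor the classes.

(ii) Suppose that Assumptions 1 and 2 hold and that $q\in[0,1]$ is nonincreasing in price, possibly with jumps. Then the minimax regret is $\widetilde\Theta\big(T^{3/4}\vee T^{(d+k_g)/(d+2k_g)}\big)$.

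Part (i) covers products that fall into several unknown clusters, each with its own separable model.

## 5. Concluding Remarks

With three or more features and demand that is at least Lipschitz in price, the regret exponents of the separable model are those of the non-crossing model. A seller who is willing to assume that some markets are stronger than others gains nothing further in the exponent by assuming additivity.

Our results are limited to $k_g\le1$, which is also the range of the BSW lower bounds, and to contexts that do not react to past prices. The linear model needs the margin $\eta>0$. We have not optimized the logarithmic factors or tested the algorithms numerically. The case $k_g>1$ appears to need a new idea, because a single bin then spans many revenue targets.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

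Awerbuch B, Patt-Shamir B, Peleg D, Tuttle M (2005) Improved recommendation systems. *SODA*.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Bu J, Simchi-Levi D, Wang C. Context-based dynamic pricing with separable demand models. Manuscript submitted to *Management Science*.

Chen N, Gallego G (2021) Nonparametric pricing analytics with customer covariates. *Operations Research* 69(3).

Durham SD, Flournoy N, Li W (1998) A sequential design for maximizing the probability of a favourable response. *Canadian Journal of Statistics* 26(3).

Fan Y, Han Y, Lv J, Xu X, Zhou Z (2026) Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

Flammarion N, Mao C, Rigollet P (2019) Optimal rates of statistical seriation. *Bernoulli* 25(1).

Gong X, Zhang Z, Miao Z, Zhang J (2026) Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

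Lee CW, Liu Q, Abbasi-Yadkori Y, Jin C, Lattimore T, Szepesvári C (2023) Context-lumpable stochastic bandits. *NeurIPS*.

Lu C, Zhang Z (2026) Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Nambiar M, Simchi-Levi D, Wang H (2019) Dynamic learning and pricing with model misspecification. *Management Science* 65(11).

Slivkins A (2011) Contextual bandits with similarity information. *COLT*.

Tullii M, Gaucher S, Merlis N, Perchet V (2024) Improved algorithms for contextual dynamic pricing. *NeurIPS*.

Wang Y, Chen B, Simchi-Levi D (2021) Multimodal dynamic pricing. *Management Science* 67(10).

## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 1

**Lemma A.1.** Let $Z_1,\dots,Z_N$, with $N\le T$, be observed in periods that are selected on the basis of the past. Suppose $Z_s$ has conditional mean $y_s$ and conditional variance at most $\nu^2$. Let $\bar Z_s$ be the average of the first $s$ observations. Then for every constant $y$,

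$$\mathbb E\sum_{s\le N}(\bar Z_s-y)^2\le8\,\mathbb E\sum_{s\le N}(y_s-y)^2+2\nu^2(1+\log T).$$

*Proof.* Write $\bar Z_s-y=s^{-1}\sum_{u\le s}(y_u-y)+s^{-1}\sum_{u\le s}(Z_u-y_u)$. Apply Hardy's inequality, $\sum_s(s^{-1}\sum_{u\le s}a_u)^2\le4\sum_ua_u^2$, to the first part. For the second, orthogonality of martingale increments gives $\mathbb E\big(\sum_{u\le\min(s,N)}(Z_u-y_u)\big)^2\le s\nu^2$. ∎

**The pilot.** Let $\zeta=L(\sqrt d/M)^{k_g}$. Both $q(p,\cdot)$ and $V$ vary by at most $\zeta$ within a bin. With probability $1-O(T^{-3})$, every completed pilot mean is within $\zeta+\sigma\sqrt{8\log T/m_0}=O(\log^{-3/2}T)$ of the corresponding demand at every point of its bin. For large $T$, this gives $|\tilde p_i-p^*(x)|\le\rho$ for all $x$ in bin $i$.

The pilot periods and prices are deterministic. We may therefore condition on pilot demands in this event without changing the law of the other noises. The pilots and the complementary event cost $O(nm_0)$.

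**Three errors.** Let $\Delta_t=V(x_t)-p_tq(p_t,x_t)$. Summing over main periods only, define

$$R'=\mathbb E\sum_t\Delta_t,\qquad A=\mathbb E\sum_t(\hat v_t-V(x_t))^2,\qquad B=\mathbb E\sum_t(\hat\beta_t-\beta(x_t))^2 .$$

Both $\mathcal P$ and the interval in step 3 contain $p^*(x_t)$. Hence

$$|p_t-p^*(x_t)|\le\min\Big\{2\rho,\ \Big|\sqrt{\hat v_t/\hat\beta_t}-\sqrt{V(x_t)/\beta(x_t)}\Big|\Big\}+2h .$$

The map $(v,\beta)\mapsto\sqrt{v/\beta}$ is Lipschitz on $\mathcal V\times[\underline\beta,\overline\beta]$. By (1),

$$\Delta_t\le C(\rho+h)^2,\qquad R'\le C(A+B+Th^2). \tag{3}$$

**Bounding $A$.** Apply Lemma A.1 in bin $i$, with observations $p_tD_t$ and $y=V(z_i)$. Given the past and $\xi_t$, the mean is $V(x_t)-\Delta_t$ and the variance is at most $\sigma^2$. Projection does not increase the distance to $y$, and the first forecast in each bin contributes $O(1)$. Therefore

$$A\le C\Big(\mathbb E\sum_t\Delta_t^2+T\zeta^2+n\log T\Big)\le C\big((\rho+h)^2R'+T\zeta^2+n\log T\big). \tag{4}$$

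**Bounding $B$.** By Lemma 1, $\beta=\psi\circ V$ for a Lipschitz function $\psi$. Extend $\psi$ to $\mathbb R$, keeping its Lipschitz constant and its range in $[\underline\beta,\overline\beta]$. Then

$$|\beta(x_t)-\psi(j_th)|\le C(|\hat v_t-V(x_t)|+h).$$

Given the past, $-\xi_tD_t/h$ has mean $\beta(x_t)$ and variance at most $C/h^2$. Apply Lemma A.1, with $y=\psi(jh)$, to each of the $O(1/h)$ groups $\{t:j_t=j\}$. This gives

$$B\le C(A+Th^2+h^{-3}\log T). \tag{5}$$

Combining (3)–(5),

$$R'\le C(\rho+h)^2R'+C\big(T\zeta^2+n\log T+Th^2+h^{-3}\log T\big).$$

For large $T$, the first coefficient is at most $1/2$. The choices of $M$ and $h$ finish the proof. ∎

### A.2. Proof of Theorem 2

All our lower bounds use the following two tools.

**Sites and tents.** Take $d'\in\{1,d\}$ and an integer $M$. Let the *sites* $z_1,\dots,z_N$, with $N=M^{d'}$, be the centers of the cubes of side $1/M$ in the first $d'$ coordinates, with all other coordinates zero. Contexts are uniform on the sites. Put

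$$\chi_j(x)=\Big(1-2M\max_{l\le d'}|x(l)-z_j(l)|\Big)_+ .$$

At most one tent is nonzero at any point. Any combination $\chi$ of the tents with coefficients in $[-1,1]$ is $2M$-Lipschitz and bounded by $1$. It therefore satisfies $|\chi(x)-\chi(x')|\le2M^{k_g}\|x-x'\|^{k_g}$.

**A two-point bound.** Consider two instances that agree at every site except $z_j$, where their demands differ by $e(p)$. Suppose that, at $z_j$, every price in some set $E$ loses at least $\ell$ in instance 0, and every price outside $E$ loses at least $\ell$ in instance 1. Let $R_0$ and $R_1$ be the regrets incurred at $z_j$. Then

$$R_0+R_1\ge\frac{\ell T}{2N}\exp(-\mathrm{KL}),\qquad \mathrm{KL}=\frac1{2\sigma^2}\,\mathbb E_0\sum_t\mathbf 1\{x_t=z_j\}\,e(p_t)^2. \tag{6}$$

To see this, note that KL is the divergence between the laws of the two histories. The price that the policy would charge at $z_j$ in period $t$ is independent of $x_t$. Let $F$ be the event that this price lies in $E$. Apply the Bretagnolle–Huber inequality $\mathbb P_0(F)+\mathbb P_1(F^c)\ge\frac12\exp(-\mathrm{KL})$ and sum over $t$.

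Now let $\beta_0$ and $p_0$ be the midpoints of $[\underline\beta,\overline\beta]$ and $\mathcal P$. Let $\chi=\sum_j\omega_j\chi_j$, with $\omega$ uniform on $\{0,1\}^N$.

**The second term.** This part follows Theorem 2 of BSW. Take $d'=d$, $M=\lceil T^{1/(d+2k_g)}\rceil$ and $\gamma=cM^{-k_g}$ with $c$ small, and let $q=\beta_0(2p_0-p)+\gamma\chi(x)$. These lines are parallel. Flipping $\omega_j$ moves the optimal price at $z_j$ by $\gamma/(2\beta_0)$. So (6) applies with $\ell\asymp\gamma^2$ and $\mathrm{KL}=T\gamma^2/(2\sigma^2N)=O(1)$. Averaging over $\omega$ and summing over the sites gives regret at least $cT\gamma^2\asymp T^{d/(d+2k_g)}$.

**The first term.** We rotate each line about its optimal price, a device of Broder and Rusmevichientong (2012). Let $u(x)=p_0+c_1x(1)$ and

$$q(p,x)=\beta_0(2u(x)-p)+\gamma\chi(x)(u(x)-p). \tag{7}$$

Here $\beta=\beta_0+\gamma\chi$ and $p^*=u\,(2\beta_0+\gamma\chi)/(2\beta_0+2\gamma\chi)$. Both lie in the required ranges when $c_1$ and $\gamma$ are small.

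When $\omega_j=0$, the optimal price at $z_j$ is $u(z_j)$, and flipping $\omega_j$ moves it by order $\gamma$. By (1), $\mathrm{KL}=\gamma^2R_0/(2\sigma^2\beta_0)$. So either $R_0\ge\gamma^{-2}$, or (6) gives $R_0+R_1\ge c\gamma^2T/N$. The average regret is therefore at least

$$c\min\{N\gamma^{-2},\ T\gamma^2\}. \tag{8}$$

Take $d'=1$, $M=\lceil T^{1/5}\rceil$ and $\gamma=\beta_0c_1/((1+\eta)M)$. For $p\in[\underline p-\eta,\overline p+\eta]$, the derivative of (7) in $x(1)$ is almost everywhere at least $2\beta_0c_1-2M\gamma(1+\eta)=0$. Thus the lines do not cross. The same derivative is $O(c_1)$, so Assumption 1 holds for a small constant $c_1>0$. The bound (8) is then of order $T^{3/5}$. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 3

Fix a test. Let $\phi(p)=(1,y,\dots,y^{\mathfrak b})$, where $y\in[0,1]$ is the relative position of $p$ in $I_a$. There is a vector $\theta$ with $|q(p,x)-\theta^\top\phi(p)|\le2\zeta$ for all $p\in I_a$ and all $x$ in the bin. This polynomial is bounded by a constant on $[0,1]$, so $\|\theta\|\le C$.

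Number the test's periods $u=1,2,\dots$ and write $\phi_u=\phi(p_u)$. Define

$$W_u=I+\sum_{l<u}\phi_l\phi_l^\top,\qquad \hat\theta_u=W_u^{-1}\sum_{l<u}\phi_lD_l,\qquad \Gamma=C'\sqrt{\log T}+2\zeta\sqrt m .$$

The test charges a price that maximizes $p\big(\hat\theta_u^\top\phi(p)+\Gamma\|\phi(p)\|_{W_u^{-1}}\big)$ over $I_a$.

By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-T^{-3}$,

$$\Big\|\sum_{l<u}\varepsilon_l\phi_l\Big\|_{W_u^{-1}}^2\le2\sigma^2\log\big(T^3\sqrt{\det W_u}\big)\quad\text{for all }u.$$

The approximation errors contribute at most $2\zeta\sqrt m$ in the same norm. Hence $\|\hat\theta_u-\theta\|_{W_u}\le\Gamma$ for a suitable $C'=C'(k_f,\sigma)$. The choice of $p_u$ then gives $\mu_i(a)-r_i(p_u)\le2\Gamma\|\phi_u\|_{W_u^{-1}}+4\zeta$.

Their Lemma 11 states that $\sum_{u\le s}\min\{1,\|\phi_u\|^2_{W_u^{-1}}\}\le2\log\det W_{s+1}$. Since $\|\phi\|^2\le\mathfrak b+1$, the Cauchy–Schwarz inequality yields, at every step $s$ of the test,

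$$\sum_{u\le s}\big(\mu_i(a)-r_i(p_u)\big)\le C_1(\sqrt m+\zeta m)\log T. \tag{9}$$

The maximal sub-Gaussian martingale inequality gives, with probability at least $1-T^{-3}$ and at every step $s$,

$$\Big|\sum_{u\le s}\big(p_uD_u-r_i(p_u)\big)\Big|\le C_1(\sqrt m+\zeta m)\log T. \tag{10}$$

Here $C_1\ge1$ depends only on $k_f$ and $\sigma$. Both $\sqrt m$ and $\zeta m$ are at most $mw/\Lambda$. With $C_0=8C_1$, the right sides of (9) and (10) are therefore at most $mw/4$.

Adding (9) and (10) proves (a). The passing rule and (10) prove (b). For (c), the test had not failed before its last period, so by (10) the sum is at most $mw/2+mw/4+2\le mw=\Lambda^2/w$. A union bound over at most $T$ tests completes the proof. ∎

### B.2. Proof of Lemma 4

Blocks overlap in time, so an urn can change between a draw and its outcome. We handle this by revealing the randomness in the order in which blocks close.

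**The filtration.** Generate each demand from its price, its context and an independent uniform variable. The *seed* of a block consists of these variables for its periods, together with independent uniform variables for its draws from the urn and from $S_i$. The contexts are fixed, so the schedule is deterministic and the seeds are independent.

Number the completed blocks, over all bins and scales, by closing time. Let $\mathcal G_k$ be generated by the seeds of the first $k$. Floors, lists and urns change only at closings. The outcome of block $k$ depends only on its own seed and on the values of these objects before it closes. By induction, their whole history through the $k$th closing is $\mathcal G_k$-measurable. The seed of block $k$ is independent of $\mathcal G_{k-1}$.

**Doubling stages.** Fix an urn $(j,v)$ with $v\le1$, and a number $b\in\{1,2,4,\dots\}$ with $b\le T$. Call a ball *good* if its label is $a_v$. Let $\mathcal B$ be the set of feasible blocks that draw from this urn while it holds at least $b$ and fewer than $2b$ good balls.

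Set aside the blocks of $\mathcal B$ that

1. are unfinished at time $T$;
2. have $\ell_i\ge v$ just before closing; or
3. find at least $2b$ good balls in the urn just before closing.

Each bin has at most one block of each kind. For the second kind, all later targets of the bin at scale $j$ exceed $v$. For the third, the block must be open at the moment when the count reaches $2b$. So at most $3n_{j,v}$ blocks are set aside.

Let $Y_k$ indicate that block $k$ lies in $\mathcal B$ and is not set aside. Let $\pi_k$ be the fraction of good balls in the urn when block $k$ opened. Both are $\mathcal G_{k-1}$-measurable. Let $X_k$ indicate that $Y_k=1$ and that block $k$ drew a good ball. Then $\mathbb E[X_k\mid\mathcal G_{k-1}]=Y_k\pi_k$, and hence

$$\mathbb E[e^{-X_k}\mid\mathcal G_{k-1}]\le e^{-Y_k\pi_k/2}.$$

So $\exp\sum_k(Y_k\pi_k/2-X_k)$ has mean at most one. By Markov's inequality, with probability at least $1-T^{-5}$,

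$$\sum_kY_k\pi_k\le2\sum_kX_k+10\log T. \tag{11}$$

Now work on the event of Lemma 3. If $X_k=1$, the floor stayed below $v$ throughout block $k$, so its test was never interrupted. By Lemma 2 and Lemma 3(a), the test passed and added a good ball. The count lies in $[b,2b)$ before each such addition, so $\sum_kX_k\le b$.

A bin adds at most one ball to the urn, because after a pass its floor is at least $v-w_j$ and its later targets at scale $j$ exceed $v$. Hence $\pi_k\ge b/(K+n_{j,v})$ whenever $Y_k=1$. With (11), this gives

$$|\mathcal B|\le(2+10\log T)(K+n_{j,v})+3n_{j,v}.$$

Sum over the at most $1+\log_2T$ values of $b$, and take $\lambda=(1+\log_2T)(5+10\log T)$. At most $2/\epsilon\le2T$ urns have $v\le1$, and the others have no feasible blocks. A union bound finishes the proof. ∎

### B.3. Proof of Theorem 3

Work on the events of Lemmas 3 and 4. Their complement contributes $O(1)$ to the regret. By Lemma 3(b), the average of $r_i$ over $S_i$ is always at least $\ell_i$. In particular, $\ell_i\le V_i\le1$ and all targets are at most $2$.

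Define the *gap* $\Delta_t=V_i-\ell_i$ at the start of period $t$, where $i$ is the bin of $x_t$. Let $G=\sum_t\Delta_t$ and $Q=J\Lambda^2/\epsilon$. In each bin, blocks of scale $j$ open once every $Q/w_j$ visits.

**Reduction to the gaps.** Replacing each context by the center of its bin changes the regret by at most $2\zeta T$. When the price is drawn from $S_i$, we may replace its revenue by the average over $S_i$ without changing the expected regret. The loss in such a period is then at most $\Delta_t$.

In a test period we have $\ell_i<v$, so the loss is at most $\Delta_t+(v-r_i(p_t))$. There are at most $Tw_j/Q+n$ blocks of scale $j$. By Lemma 3(c), the total loss is at most

$$2\zeta T+G+\sum_{j=1}^J\Big(\frac{Tw_j}Q+n\Big)\frac{\Lambda^2}{w_j}\ \le\ G+3\epsilon T+\frac{2n\Lambda^2}\epsilon. \tag{12}$$

**Periods and blocks.** Let $\tau(y)$ be the number of periods with gap above $y$, so that $\tau(y)\le G/y$. Let $N_j(y)$ be the number of scale-$j$ blocks that open with gap above $y$. The gap of a bin never increases, so its visits with gap above $y$ form an initial run of its visits. Hence

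$$|N_j(y)-w_j\tau(y)/Q|\le n. \tag{13}$$

**The number of targets visited.** Let $\kappa=\lceil4J\lambda\rceil$. While the gap of a bin is at most $\kappa w_j$, its target at scale $j$ takes at most $\kappa+1$ values. By (13),

$$\sum_vn_{j,v}\le N_j(\kappa w_j)+(\kappa+1)n\le\frac G{\kappa Q}+(\kappa+2)n. \tag{14}$$

**Bounding $G$.** A block that opens with gap above $2w_j$ is feasible, because its target is at most $\ell_i+2w_j$. At most $1/w_j$ urns of scale $j$ have $v\le1$. Lemma 4, (13) and (14) therefore give

$$w_j\tau(2w_j)\le Q\big(N_j(2w_j)+n\big)\le Q\lambda\Big(\frac K{w_j}+(\kappa+3)n\Big)+\frac{\lambda G}\kappa .$$

Every $\Delta\in[0,1]$ satisfies $\Delta\le2\epsilon+\sum_j2w_j\mathbf 1\{\Delta>2w_j\}$. Summing over periods,

$$G\le2\epsilon T+2Q\lambda\Big(\frac{2K}\epsilon+J(\kappa+3)n\Big)+\frac{2J\lambda}\kappa G .$$

The last term is at most $G/2$. Since $Q=\widetilde O(1/\epsilon)$, we obtain $G=\widetilde O(\epsilon T+n/\epsilon+K/\epsilon^2)$. Together with (12), this proves (2).

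Finally, $n=\widetilde O(\epsilon^{-d/k_g})$ and $K=\widetilde O(\epsilon^{-1/k_f})$. For the stated $\epsilon$, all three terms of (2) are $\widetilde O(\epsilon T)$. ∎

### B.4. Proof of Theorem 4

Use the sites and tents of Appendix A.2. Cut $\mathcal P$ into $K+1$ equal windows $E_0,\dots,E_K$. Let $\varphi_a$ be a fixed smooth bump with range $[0,1]$, rescaled to have support inside $E_a$, and let $\varphi_\emptyset=0$. For $\omega\in\{\emptyset,1,\dots,K\}^N$ and $\iota\in\{0,1\}$, define

$$p\,q(p,x)=c_0\big(1+\iota\,x(1)\big)+\gamma\Big(\tfrac12\varphi_0(p)+\sum_j\chi_j(x)\varphi_{\omega_j}(p)\Big). \tag{15}$$

Fix $c_0>0$ small. Assumptions 1 and 4 hold if $\gamma M^{k_g}$ and $\gamma K^{k_f}$ are below a small constant. If $k_f\ge1$ and this constant is small relative to $c_0$, then $q$ is decreasing in $p$.

**The regret of this family.** Suppose that $\gamma^2T\le CNK$. Draw the $\omega_j$ independently, equal to $\emptyset$ with probability $1/2$ and otherwise uniform on $[K]$. Fix $j$ and the other coordinates. Let $R_a$ be the regret at $z_j$ when $\omega_j=a$.

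Under $\omega_j=\emptyset$, at least half of the windows $a\in[K]$ are used at $z_j$ no more than $2T/(NK)$ times in expectation. For each such $a$, the divergence in (6) between $\emptyset$ and $a$ is $O(1)$. A price in $E_a$ loses $\gamma/2$ under $\emptyset$, and a price outside $E_a$ loses at least $\gamma/2$ under $a$. So (6) gives $R_\emptyset+R_a\ge c\gamma T/N$.

The average regret at $z_j$ is $(2K)^{-1}\sum_{a\in[K]}(R_\emptyset+R_a)$. Summing over the sites shows that the average regret is at least $c\gamma T$.

**The first term.** With $c>0$ small, take

$$d'=1,\quad\iota=1,\quad\gamma=T^{-k_f/(3k_f+1)},\quad M=\lfloor c/\gamma\rfloor,\quad K=\lfloor c\gamma^{-1/k_f}\rfloor .$$

Since $2M\gamma\le c_0$, the function (15) is nondecreasing in $x(1)$, so Assumption 2 holds. Also $\gamma^2T\asymp NK$.

**The second term.** Take

$$d'=d,\quad\iota=0,\quad\gamma=T^{-k_g/(d+2k_g)},\quad M=\lfloor c\gamma^{-1/k_g}\rfloor,\quad K=1 .$$

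Any two curves differ by a multiple of $\varphi_1(p)/p$, so Assumption 2 holds. Again $\gamma^2T\asymp NK$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 5

For the linear model, use (7) with $c_1=0$, $d'=d$, $M=\lceil T^{1/(d+4k_g)}\rceil$ and $\gamma=cM^{-k_g}$. Two lines cross at most once, and (8) is of order $T^{(d+2k_g)/(d+4k_g)}$.

For the non-parametric model, use (15) with $\iota=0$, $d'=d$ and

$$\gamma=T^{-1/(2+1/k_f+d/k_g)},\qquad M=\lfloor c\gamma^{-1/k_g}\rfloor,\qquad K=\lfloor c\gamma^{-1/k_f}\rfloor .$$

Two curves differ by $(s\varphi_a-s'\varphi_{a'})/p$ for some $s,s'\ge0$, and this function changes sign at most once. Since $\gamma^2T\asymp NK$, Appendix B.4 gives regret at least $c\gamma T$. ∎

### C.2. Proof of Corollary 1

(i) Assign each bin to the class of its center. Lemma 2 gives a segment $a_v$ for each class. Run the proof of Lemma 4 once for each class, with $\mathcal B$ restricted to the bins of that class. Lemma 4 then holds with $H\lambda$ in place of $\lambda$. Appendix B.3 is unchanged, and $\lambda$ is not an input of the algorithm.

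(ii) Take $K=\lceil1/\zeta\rceil$, and let each test charge the left endpoint of its segment. By monotonicity, this price earns at least $\mu_i(a)-\zeta$, so (9) holds. Smoothness in price is used nowhere else, and (2) gives the upper bound. The lower bound is Theorem 4 with $k_f=1$. ∎
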